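# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE MEDIAN ESTIMATOR IN BINARY RESPONSE MODELS

Claude

*Autonomous unpublished manuscript*

The paper gives a short self-contained proof that the median estimator of Hobza, Pardo and Vajda for generalized linear models with binary responses is consistent and asymptotically normal. The setting is theirs. The link and its inverse are smooth and strictly monotone, and the regressors are fixed and bounded, with a limit distribution whose second moment matrix is nonsingular. Both results follow from one remainder estimate, which holds on the whole unbounded parameter space and is proved by a single union bound. No chaining, peeling or general theorem on M-estimators is used. Consistency is obtained in the almost sure sense, and two hypotheses of the original normality theorem turn out to be unnecessary.

*Keywords:* generalized linear models, binary responses, statistical smoothing, median estimator, strong consistency, asymptotic normality

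*Classification:* 62F12, 62F35, 62J12

## 1. INTRODUCTION AND BASIC CONCEPTS

Consider independent binary responses
$$
Y_i\sim Be\big(\pi(x_i^T\beta_0)\big),\qquad i=1,2,\dots, \tag{1}
$$
with fixed regressors $x_i\in\mathbb R^d$ and an unknown parameter $\beta_0\in\mathbb R^d$. As in Hobza, Pardo and Vajda [5], the link $g:(0,1)\to\mathbb R$ and its inverse $\pi:\mathbb R\to(0,1)$ are strictly monotone and infinitely differentiable. Since $g'(\pi(t))\pi'(t)=1$, the derivative $\pi'$ never vanishes.

The smoothed responses are $Z_i=Y_i+U_i$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of the $Y_i$. For success probability $p$, the smoothed response has the density
$$
f_p(z)=(1-p)\,I(0<z\le1)+p\,I(1<z<2) \tag{2}
$$
and the median
$$
m(p)=1+\frac{p-1/2}{w(p)}\in\Big(\frac12,\frac32\Big),\qquad\text{where } w(p)=\max\{p,1-p\}=f_p(m(p)). \tag{3}
$$
With $\varphi(t)=m(\pi(t))$, the *Med-estimator* is
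$$
\hat\beta_n=\arg\min_{\beta\in\mathbb R^d}\ \sum_{i=1}^n\big|Z_i-\varphi(x_i^T\beta)\big|. \tag{4}
$$
Any measurable choice of minimizer is allowed. If the minimum is not attained, $\hat\beta_n$ is given an arbitrary value.

This estimator was introduced by Hobza, Pardo and Vajda, in [4] for the logistic model and in [5] for general links. Machado and Santos Silva [12] had used the same smoothing for count data. The consistency and normality proofs in [5] verify the hypotheses of general theorems of Liese and Vajda [9, 10, 11].

The criterion in (4) is neither smooth nor convex, and the parameter space is not compact. In particular, the short convexity proofs for linear median regression, such as those of Hjort and Pollard [3] and Knight [8], do not apply. Without convexity the usual route has three stages: consistency, the rate $n^{-1/2}$, and a local expansion. The last two normally rest on peeling and on maximal inequalities proved by chaining; see Pollard [14], van der Vaart [16, Chapters 5 and 19] and Spokoiny [15]. For nonlinear quantile regression see also Ivanov and Orlovskiĭ [7] and Oberhofer and Haupt [13].

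The purpose of this paper is to replace the three stages by one elementary estimate, under the design conditions (c1), (c2) of [5] recalled below. At distance $s\le1$ from $\beta_0$, the increment of each summand in (4), less its linear part, has size $O(s)$ and second moment $O(s^3)$. The sum of these remainders therefore deviates from its mean by more than $\varepsilon(1+ns^2)$ with probability at most $2e^{-c_\varepsilon\sqrt n}$, *whatever the value of $s$*. Since $\varphi$ is bounded and monotone, polynomially many points represent all of $\mathbb R^d$. One union bound then treats all distances together.

The ingredients are classical. Weighted remainder conditions, and the passage from them to normality, are due to Huber [6] and Pollard [14]. The cubic moment bound for the absolute loss appears, for example, in [3]. Bernstein's inequality on a grid is the method of Bahadur [1]. Counting the cells cut out by hyperplanes goes back to Schläfli, and the use of such counts in uniform limit laws to Vapnik and Chervonenkis [17].

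The closest argument we know is that of Ciuperca [2, Propositions 2.1 and 2.2], who credits the idea to Bai. She applies Bernstein's inequality on a grid to the whole centered criterion of a nonlinear quantile regression. This requires a compact parameter set and reaches the distances $s$ with $ns^2/\log n\to\infty$. Our contribution is to arrange these ingredients so that neither restriction arises and no second uniform estimate is needed.

## 2. ASYMPTOTIC THEORY

Throughout this section the regressors satisfy the two conditions of [5].

**(c1)** All $x_i$ lie in a compact set $\mathcal X\subset\mathbb R^d$, and the measures $\mu_n=n^{-1}\sum_{i=1}^n\delta_{x_i}$ converge weakly to a probability measure $\mu$.

**(c2)** The matrix $\int xx^T\,d\mu(x)$ is positive definite.

Sums run over $1\le i\le n$. The constants $C$, $K$ and those implied by $O(\cdot)$ depend only on $d$, $\pi$, $\mathcal X$ and $\beta_0$.

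By (3), $m'(p)=1/(2w(p)^2)$ for all $p\in(0,1)$. Hence
$$
\varphi'(t)=\frac{\pi'(t)}{2\,w(\pi(t))^2} \tag{5}
$$
is locally Lipschitz and has no zeros. Define
$$
\Sigma=\int\varphi'(x^T\beta_0)^2\,xx^T\,d\mu(x),\qquad
\mathcal Q=2\int w\big(\pi(x^T\beta_0)\big)\,\varphi'(x^T\beta_0)^2\,xx^T\,d\mu(x), \tag{6}
$$
and let $\Sigma_n$, $\mathcal Q_n$ be the same integrals with respect to $\mu_n$. The scalar weights in (6) are continuous and positive on $\mathcal X$. So $\Sigma_n\to\Sigma$ and $\mathcal Q_n\to\mathcal Q$ by (c1), and $\mathcal Q$ is positive definite by (c2).

Write $\beta=\beta_0+h$, and let $\bar h=h/\max\{1,\|h\|\}$ be the projection of $h$ onto the unit ball. Put
$$
\eta_i=Z_i-\varphi(x_i^T\beta_0),\qquad
\Delta_i(h)=\varphi\big(x_i^T(\beta_0+h)\big)-\varphi(x_i^T\beta_0),\qquad
a_i=\varphi'(x_i^T\beta_0)\,x_i .
$$
For all $i$ and all $h\in\mathbb R^d$,
$$
\|a_i\|\le C,\qquad|\Delta_i(h)|\le C\|\bar h\|,\qquad|\Delta_i(h)-a_i^T\bar h|\le C\|\bar h\|^2 . \tag{7}
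$$
For $\|h\|\le1$ this holds because $\varphi'$ is locally Lipschitz, and for $\|h\|>1$ because $\varphi$ is bounded.

Minimizing the criterion in (4) is the same as minimizing
$$
L_n(h)=\sum\big(|\eta_i-\Delta_i(h)|-|\eta_i|\big).
$$
The signs $\sigma_i=\operatorname{sign}\eta_i$ are independent and take the values $\pm1$ with probability $1/2$ each. Set
$$
r_i(h)=|\eta_i-\Delta_i(h)|-|\eta_i|+\sigma_ia_i^T\bar h .
$$
Then we have the identity
$$
L_n(h)=M_n(h)-\sqrt n\,W_n^T\bar h+R_n(h), \tag{8}
$$
where
$$
M_n(h)=EL_n(h),\qquad W_n=\frac1{\sqrt n}\sum\sigma_ia_i,\qquad R_n(h)=\sum\big(r_i(h)-Er_i(h)\big).
$$
The first lemma computes the mean $M_n$, and the second bounds the remainder $R_n$.

**Lemma 2.1.** For $\|h\|\le1$,
$$
M_n(h)=\tfrac n2\,h^T\mathcal Q_nh+O(n\|h\|^3). \tag{9}
$$
Moreover, there is $c>0$ such that, for all large $n$,
$$
M_n(h)\ge c\,n\|\bar h\|^2\qquad\text{for every }h\in\mathbb R^d. \tag{10}
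$$

*Proof.* For all $p\in(0,1)$ and $y\in\mathbb R$,
$$
|f_p(m(p)+y)-w(p)|\le2|y|. \tag{11}
$$
This is trivial for $|y|\ge1/2$. For $|y|<1/2$, the left side vanishes unless $|y|\ge|m(p)-1|$. In that case it is at most $|2p-1|=2w(p)|m(p)-1|\le2|y|$.

Let $p_i=\pi(x_i^T\beta_0)$. We have $M_n(h)=\sum G_i(\Delta_i(h))$, where
$$
G_i(t)=E\big(|\eta_i-t|-|\eta_i|\big)=\int_0^t\big(2\Pr(\eta_i\le z)-1\big)\,dz=2\int_0^t\!\!\int_0^z f_{p_i}(m(p_i)+y)\,dy\,dz .
$$
By (11), $|G_i(t)-w(p_i)t^2|\le|t|^3$. Together with (7) this gives (9).

Since $\mathcal Q_n$ tends to a positive definite matrix, (9) yields $b>0$ and $\delta\in(0,1]$ such that $M_n(h)\ge bn\|h\|^2$ for $\|h\|\le\delta$ and all large $n$. Each $G_i(t)$ is nondecreasing as $t$ moves away from $0$ in either direction, and $\varphi$ is monotone. Hence $M_n$ is nondecreasing along every ray from the origin, so that $M_n(h)\ge bn\delta^2$ for $\|h\|>\delta$. Thus (10) holds with $c=b\delta^2$. $\square$

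**Lemma 2.2.** Almost surely,
$$
\rho_n:=\sup_{h\in\mathbb R^d}\frac{|R_n(h)|}{1+n\|\bar h\|^2}\longrightarrow0 .
$$

*Proof.* *One point.* Fix $\varepsilon\in(0,1]$ and $h\ne0$, and put $s=\|\bar h\|\le1$. The quantity $|\eta-t|-|\eta|+t\operatorname{sign}\eta$ vanishes when $|\eta|>|t|$, and its absolute value never exceeds $2|t|$. So (7) gives
$$
|r_i(h)|\le2Cs\,I(|\eta_i|\le Cs)+Cs^2 .
$$
The density of $\eta_i$ is at most $1$. Therefore, for some constant $K$,
$$
|r_i(h)|\le Ks,\qquad Er_i(h)^2\le Ks^3 . \tag{12}
$$
Take $\lambda=\varepsilon/(2Ks)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $Ee^{\pm\lambda(r_i-Er_i)}\le e^{\lambda^2Er_i^2}$. Independence and Markov's inequality now give
$$
\begin{aligned}
\Pr\big(|R_n(h)|>\varepsilon(1+ns^2)\big)
&\le2\exp\big(\lambda^2Kns^3-\lambda\varepsilon(1+ns^2)\big)\\
&\le2\exp\Big(-\frac{\varepsilon^2(1+ns^2)}{4Ks}\Big)
\le2\exp\Big(-\frac{\varepsilon^2\sqrt n}{2K}\Big),
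\end{aligned} \tag{13}
$$
where the last step uses $1+ns^2\ge2s\sqrt n$. The final bound also holds at $h=0$, because $R_n(0)=0$.

*All points.* Recall that $N$ affine functions on $\mathbb R^d$ produce at most $(2N+1)^d$ sign vectors in $\{-,0,+\}^N$. Indeed, let $S(N,d)$ be the largest possible number. The sets on which the first $N-1$ signs are prescribed are convex. A nonconstant last function splits such a set into at most three parts, and does so only if its zero hyperplane meets the set. Hence $S(N,d)\le S(N-1,d)+2S(N-1,d-1)$, and the bound follows by induction from $S(0,d)=S(N,0)=1$.

Partition $\mathbb R^d$ into cells according to the values of the integers
$$
\big\lfloor n^2\varphi\big(x_i^T(\beta_0+h)\big)\big\rfloor\quad(1\le i\le n),\qquad\qquad\lfloor n^2\bar h_j\rfloor\quad(1\le j\le d).
$$
The first group is determined by the signs of the affine functions $x_i^T(\beta_0+h)-\varphi^{-1}(k/n^2)$, where $k$ is an integer with $k/n^2$ in the range of $\varphi$. By (3) there are at most $n^3$ such functions. So the number of cells is at most $(2n^3+1)^d(2n^2+1)^d\le(9n^5)^d$.

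Within a cell, $\bar h$ and every $\Delta_i(h)$ vary by $O(n^{-2})$. Hence $R_n(h)$ and $n\|\bar h\|^2$ vary by $O(1/n)$. The cells are not random, so we may apply (13) to one fixed point of each. For all large $n$ this gives
$$
\Pr(\rho_n>2\varepsilon)\le2\,(9n^5)^d\exp\Big(-\frac{\varepsilon^2\sqrt n}{2K}\Big).
$$
The right side is summable in $n$, and the Borel–Cantelli lemma completes the proof. $\square$

**Theorem 2.1.** In the model (1), assume (c1) and (c2). Then, almost surely, for all large $n$ the minimum in (4) is attained and every minimizer satisfies
$$
\sqrt n\,\|\hat\beta_n-\beta_0\|\le1+2\|W_n\|/c, \tag{14}
$$
with $c$ from (10). Moreover, $\hat\beta_n\to\beta_0$ almost surely.

*Proof.* Almost surely, (10) and $\rho_n\le c/2$ hold for all large $n$. For such $n$, take any $h$ with $L_n(h)\le0$ and put $v=\sqrt n\|\bar h\|$. By (8),
$$
0\ge cv^2-\|W_n\|v-\tfrac c2(1+v^2),\qquad\text{whence}\qquad v\le1+2\|W_n\|/c .
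$$
The strong law for uniformly bounded independent summands gives $W_n/\sqrt n\to0$ almost surely. So for large $n$ the bound on $v$ forces $\|\bar h\|<1$, and then $\bar h=h$.

Thus the closed set $\{L_n\le0\}$, which contains $0$, lies in the ball of radius $(1+2\|W_n\|/c)/\sqrt n$ about the origin. Since $L_n$ is continuous and this radius tends to zero, all the assertions follow. $\square$

**Theorem 2.2.** In the model (1), assume (c1) and (c2). Then the matrix $\mathcal Q$ of (6) is positive definite, and
$$
\sqrt n\,(\hat\beta_n-\beta_0)=\mathcal Q^{-1}W_n+o_P(1)\ \xrightarrow{\ \mathcal L\ }\ N\big(0,\ \mathcal Q^{-1}\Sigma\,\mathcal Q^{-1}\big). \tag{15}
$$

*Proof.* Positive definiteness was shown after (6). The vectors $\sigma_ia_i$ are independent, centered and uniformly bounded, and $W_n$ has covariance matrix $\Sigma_n\to\Sigma$. By Lindeberg's central limit theorem, $W_n\to N(0,\Sigma)$ in distribution. Hence $u_n^*=\mathcal Q^{-1}W_n$ is $O_P(1)$, and by (14) so is $\hat u_n=\sqrt n(\hat\beta_n-\beta_0)$.

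Let $u_n$ be any random vectors of order $O_P(1)$. With probability tending to one, $u_n/\sqrt n$ lies in the unit ball. So (8), (9) and Lemma 2.2 give
$$
L_n(u_n/\sqrt n)=\tfrac12\,u_n^T\mathcal Qu_n-W_n^Tu_n+o_P(1). \tag{16}
$$
Apply (16) to $\hat u_n$ and to $u_n^*$, and use $W_n=\mathcal Qu_n^*$. With probability tending to one, $\hat u_n/\sqrt n$ minimizes $L_n$, and then
$$
0\ge L_n(\hat u_n/\sqrt n)-L_n(u_n^*/\sqrt n)=\tfrac12\,(\hat u_n-u_n^*)^T\mathcal Q\,(\hat u_n-u_n^*)+o_P(1).
$$
As $\mathcal Q$ is positive definite, $\hat u_n-u_n^*\to0$ in probability. This proves (15). $\square$

These two theorems contain Theorems 2.1 and 2.2 of [5]. The normality theorem there assumes in addition that $g'$ is bounded away from zero and that $\mathcal Q$ is positive definite. The first assumption was not needed above, and the second is automatic.

**Remark 2.1.** Suppose only that $\pi$ is strictly monotone and infinitely differentiable, so that $\pi'$ may have zeros. The property $\pi'\ne0$ served only to make $\mathcal Q$ positive definite. Both theorems therefore remain true if positive definiteness is assumed.

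Strong consistency holds even without that assumption. Write $G_i(\Delta_i(h))=G(x_i,h)$. The function $G$ is jointly continuous and nonnegative, and it is positive when $x^Th\ne0$. By (c1) and (c2), $M_n/n$ converges uniformly on each sphere $\|h\|=\delta>0$ to a positive continuous function. Monotonicity along rays gives $\liminf_n\inf_{\|h\|\ge\delta}M_n(h)/n>0$. On the other hand, by (8),
$$
\sup_h|L_n(h)-M_n(h)|/n\le\|W_n\|/\sqrt n+2\rho_n\to0\quad\text{almost surely}.
$$
Hence, almost surely, $\{L_n\le0\}\subset\{\|h\|<\delta\}$ for all large $n$.

## 3. ASYMPTOTIC DISTRIBUTION IN PARTICULAR MODELS

Write $t=x^T\beta_0$. By (5), the matrices in (15) are
$$
\Sigma=\frac14\int\frac{\pi'(t)^2}{w(\pi(t))^4}\,xx^T\,d\mu(x),\qquad
\mathcal Q=\frac12\int\frac{\pi'(t)^2}{w(\pi(t))^3}\,xx^T\,d\mu(x).
$$
The following two cases recover formulas (39)–(42) of [5].

### 3.1. Logistic model

Here $w(\pi(t))=1/(1+e^{-|t|})$ and $\pi'=\pi(1-\pi)$, so
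$$
\Sigma=\frac14\int e^{-2|t|}\,xx^T\,d\mu(x),\qquad
\mathcal Q=\frac12\int\frac{e^{-|t|}}{1+e^{|t|}}\,xx^T\,d\mu(x).
$$

### 3.2. Probit model

Here $\pi$ is the standard normal distribution function $\Phi$ and $w(\pi(t))=\Phi(|t|)$, so
$$
\Sigma=\frac14\int\frac{\Phi'(t)^2}{\Phi(|t|)^4}\,xx^T\,d\mu(x),\qquad
\mathcal Q=\frac12\int\frac{\Phi'(t)^2}{\Phi(|t|)^3}\,xx^T\,d\mu(x).
$$
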